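# A Sharp Anti-Aliasing Condition for Poisson Sampling of Sparse Signals with Power-Law Decay

Claude

*Autonomous unpublished manuscript*

*Abstract*— Random sampling is often said to make the anti-aliasing filter unnecessary for sparse signals. We examine this claim for Poisson sampling of complex signals whose energy decays like a power of time and whose spectrum may contain infinitely many bands. For a positive, monotone filter response $H$, the outcome is decided by the integral $\int^\infty \log(1/H(f))\,(f\log^2 f)^{-1}df$. If it converges, as it does when there is no filter, then at every sampling rate there are signals of arbitrarily small bandwidth, chosen before the sampling times, that imitate fading white noise. No method can recover all such signals. If it diverges, then almost surely no signal of the class with bandwidth below the sampling rate fits such noise. Moreover, at every rate above its Landau rate, a multi-band signal with independent uniform symbols and the same power-law decay is almost surely the unique sparsest signal of the class that fits its samples. The results concern identifiability from exact samples; no efficient algorithm is claimed.

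## I. Introduction

Stable sampling of a multi-band signal requires a rate at least equal to its occupied bandwidth, called the Landau rate [1]. If the bands are unknown, the worst case costs twice as much [2], whereas typical signals in finite-dimensional models need only one measurement per degree of freedom [3]. These blind results assume a bounded range of frequencies. In a converter, that assumption is enforced by an anti-aliasing filter.

Random sampling promises to remove this filter. Shapiro and Silverman [4] showed that Poisson samples, at any rate, determine the power spectrum of a stationary process. Zandieh, Zareian, Azghani and Marvasti [5] carry the promise over to the recovery of deterministic signals. They present their method as needing no anti-aliasing filter, and their sufficient rate is a multiple of the Landau rate that does not involve the highest frequency. The standard guarantees for random Fourier sampling [6], [7], however, contain the logarithm of the number of candidate frequencies, and give nothing when that number is infinite.

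This suggests a question that lies between the ideal filter and no filter. *How much attenuation of high frequencies is needed before random samples reveal that a signal is sparse?*

The closest earlier work is by Olevskii and Ulanovskii. They showed that suitably decaying data on a generic separated sequence can be interpolated by $L^2$ functions with an unbounded spectrum of arbitrarily small measure [8], [9]. For a fixed compact spectrum they proved Landau-type lower bounds, even for approximate interpolation [10]. They also showed that random subsets of the integers fail to be uniqueness sets for all spectra of measure below their density [11]. Recently, Bertolini, Florit-Simon, Liehr and Taylor [12] constructed deterministic sets of density one that are uniqueness sets for all spectra of measure less than one. They also proved that asymptotically integer sets never have this property. As far as we know, the decay of the spectrum at which interpolation with small bandwidth stops being possible has not been determined. Nor does an alias built from the sampling times exclude the recovery of a signal fixed in advance, which is the setting of [5].

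In this paper, we answer the question for signals with power-law decay in time and positive monotone filters. The deciding quantity is

$$J(H)=\int_e^\infty \frac{\log(1/H(f))}{f\,\log^2 f}\,df. \tag{1}$$

If $J(H)<\infty$, signals of arbitrarily small bandwidth imitate noise, and every recovery method fails on some fixed signal, however high the rate. These signals have infinitely many bands, with finitely many in each bounded range. If $J(H)=\infty$, Landau's bound holds for random data even against spectra chosen after seeing the samples. In that case the sparsest consistent signal is the true one for almost every multi-band signal sampled above its Landau rate, in the sense of model (3) below. We do not prove this last statement for every signal.

The integral has a simple explanation. A carrier that may lie anywhere below $W$ holds about $\log W$ bits at no cost in bandwidth. At sampling rate $\lambda$, a bandwidth of order $\lambda/\log W$ therefore buys one more bit of agreement with each sample. If the filter response falls to $2^{-k}$ at $W_k$, exact agreement costs about $\lambda\sum_k 1/\log W_k$. This sum is finite exactly when (1) is.

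Section II gives the model and three preliminary lemmas. Section III constructs the aliases, and Section IV proves the converse and the recovery theorem. Section V states the resulting criterion with examples, and Section VI concludes. One proof is deferred to the Appendix.

## II. Signal Model and Basic Facts

Signals are complex, and $X(f)=\int x(t)e^{-2\pi i ft}dt$. For $x\in L^2$, let $S_x=\{X\ne0\}$, and let $B(x)=|S_x|$ be the occupied bandwidth. When $B(x)<\infty$, $X$ is integrable and we take $x$ to be continuous. We write $\langle t\rangle=1+|t|$, and $C$ denotes constants that may change.

The sampling times form a Poisson process $\Lambda$ on $\mathbb R$ of rate $\lambda>0$. An *alias* of data given on $\Lambda$ is any signal that agrees with the data at every point of $\Lambda$. The law of a set of samples always includes the sampling times. Distances between laws are in total variation.

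A *filter* is an even function $H:\mathbb R\to(0,1]$ that is nonincreasing on $[0,\infty)$. The case $H\equiv1$ means no filter. Fix $s>0$ and put $\gamma=s+\frac12$. The class $\mathcal X$ consists of the signals with

$$B(x)<\infty,\qquad X/H\in L^2,\qquad \sup_{T\ge1}T^{2s}\int_{|t|>T}|x(t)|^2dt<\infty. \tag{2}$$

The second condition says that $x$ is the filter output for an input of finite energy. No regularity of $S_x$ is assumed.

We use two kinds of random data. A *fading noise* is $(\sigma(t)\xi_t)_{t\in\Lambda}$, where the $\xi_t$ are independent $\mathcal{CN}(0,1)$ variables and the profile $\sigma$ is measurable with $\sigma(t)\asymp\langle t\rangle^{-\gamma}$.

For the second kind, fix a real even pulse $g$ with $g(0)=1$ whose transform $G$ is smooth, positive on $(-\frac12,\frac12)$, and zero elsewhere. Then $g$ decays rapidly, $|g(t)|<1$ for $t\neq0$, and $g\ge2^{-1/2}$ on $[-\frac14,\frac14]$. Take a nonempty finite or countable list of bounded open intervals, possibly overlapping, with centers $f_j$ and lengths $\ell_j$. Suppose that their union $S$ has finite measure. A *random multi-band signal on $S$* is

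$$x=\sum_j A_jx_j,\qquad x_j(t)=e^{2\pi i f_jt}\sum_{n\in\mathbb Z}c_{j,n}\langle n\rangle^{-\gamma}g(\ell_jt-n). \tag{3}$$

The symbols $c_{j,n}$ are uniform on the square $[-1,1]+i[-1,1]$, independent of each other and of $\Lambda$. There are deterministic constants $C_j$ with $|x_j(t)|\le C_j\langle t\rangle^{-\gamma}$ and $\|X_j/H\|_2\le C_j$. The amplitudes $A_j>0$ are arbitrary, subject to $\sum_j A_jC_j<\infty$. Thus $x\in\mathcal X$ and $|x(t)|\le C\langle t\rangle^{-\gamma}$.

The first lemma turns (1) into a series. Define
$$U(a)=\inf\{u\ge1: H(e^u)\le2^{-a}\}\in[1,\infty].$$

*Lemma 1:* For every $c>0$, the quantities
$$J(H),\qquad \sum_{k\ge1}\frac1{U(ck)},\qquad \sum_{k\ge1}\frac1{k+U(ck)}$$
are all finite or all infinite. If they are finite, then $U(ck)/k\to\infty$.

*Proof:* We have $J(H)=\int_1^\infty\log(1/H(e^u))u^{-2}du$. For almost every $u>1$, the number of $k$ with $U(ck)<u$ is $\lfloor c^{-1}\log_2(1/H(e^u))\rfloor$. Integrating against $u^{-2}$ compares the first two quantities. A summable nonincreasing sequence is $o(1/k)$. Hence convergence of either series gives $U(ck)/k\to\infty$, and with it convergence of the other. ∎

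The next lemma concerns a known spectrum. It is only a tool here, and its proof is in the Appendix. Let $PW_Q$ be the space of $L^2$ signals with spectrum in $Q$.

*Lemma 2:*

(i) If $Q$ is measurable and $|Q|<\lambda$, then almost surely no nonzero element of $PW_Q$ vanishes on $\Lambda$.

(ii) Let $w\ge0$ be bounded and compactly supported, and let $0<d<\min(\lambda,|\{w>0\}|)$. There is $\eta>0$ such that almost surely, for all large $T$, the matrix
$$\Big(\int w(f)e^{2\pi i f(t-t')}df\Big)_{t,t'\in\Lambda\cap[T,2T]}$$
has at least $dT$ eigenvalues that are at least $\eta$.

We also use a theorem of Rudelson and Vershynin [13]. If a real random vector has independent coordinates with densities bounded by $1$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $C^m$, with $C$ absolute.

*Lemma 3:* Let the real and imaginary parts of the coordinates of $c\in\mathbb C^N$ be independent, with densities bounded by $1$. Let $V$ be a subspace and $q\geq1$ an integer. Suppose that a matrix $A$ has at least $\dim V+q$ singular values that are at least $a>0$. Then, for every fixed vector $b$ and every $\theta>0$,
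$$\Pr\{\operatorname{dist}(Ac+b,V)\le\theta a\sqrt q\}\le(C\theta)^{2q},$$
with $C$ absolute.

*Proof:* The composition of $A$ with the projection onto $V^\perp$ has at least $q$ singular values that are at least $a$. On the event in question, the projection of $c$ onto $q$ corresponding right singular vectors lies in a fixed ball of radius $\theta\sqrt q$ in $\mathbb C^q$. This ball has volume at most $(\pi e\theta^2)^q$. Now apply the density bound. ∎

## III. Aliasing When the Integral Converges

In this section, we split a fading noise into many weak independent components and replace them, one at a time, by narrow-band tones. The replacement scheme is Lindeberg's. Each step is a soft-covering estimate in the sense of [14], and the successive subtraction used later resembles the sparse regression encoder of [15].

A *tone* is a function $u(t)=e^{i\vartheta+2\pi i\omega t}$. A *uniform tone in $F$* has $(\vartheta,\omega)$ uniform on $[0,2\pi)\times F$. The following lemma performs one replacement. Its tilt $\alpha$ is needed only when the noise has a nonzero mean.

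*Lemma 4:* Let $a(t)\in\mathbb R$, $b(t)>0$ and $\alpha(t)\in\mathbb C$ be measurable. Suppose that $\rho=a^2/(a^2+b^2)$ is integrable and that $|\alpha|^2\le\rho\le\frac14$. Let $F$ be an interval of length $\Delta$. Consider two laws.

- Under $\mathbf P$, the times are Poisson with rate $\lambda$, and the values are independent $\mathcal{CN}(a\alpha,a^2+b^2)$.
- Under $\mathbf Q$, we first draw an unobserved uniform tone $u$ in $F$. The times are then Poisson with rate $\lambda(1+2\operatorname{Re}(\bar\alpha u))$, and the values are independent $\mathcal{CN}(au,b^2)$.

Then, with an absolute constant $C$,

$$d_{TV}(\mathbf P,\mathbf Q)^2\le e^{C\lambda\int\rho^4}-1+\frac{C\lambda^2}{\Delta}\,e^{C\lambda\int\rho}\int\rho^2. \tag{4}$$

*Proof:* The distance is the supremum of the distances on bounded time windows, so we work in one such window. Put $v=a^2+b^2$ and $w=1+2\operatorname{Re}(\bar\alpha u)$, and let $\varphi_v$ be the $\mathcal{CN}(0,v)$ density.

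Under $\mathbf P$, the time-value pairs form a Poisson process with intensity $d\nu=\lambda\varphi_v(y-a\alpha)\,dt\,dy$. Under $\mathbf Q$, given $u$, the intensity is $r_u\,d\nu$, where
$$r_u=w\,\varphi_{b^2}(y-au)/\varphi_v(y-a\alpha).$$
The conditional likelihood ratio is $L_u=e^{-\int(r_u-1)d\nu}\prod r_u$, with the product taken over the observed pairs. The Poisson exponential formula [16] gives
$$E_{\mathbf P}L_uL_{u'}=\exp\int(r_u-1)(r_{u'}-1)\,d\nu.$$
With independent uniform tones $u,u'$, the chi-square divergence therefore satisfies

$$1+\chi^2(\mathbf Q\|\mathbf P)=Ee^I,\qquad I=\lambda\int D(t,u(t),u'(t))\,dt. \tag{5}$$

A Gaussian integration in $y$ gives
$$D=ww'(K-1)+(w-1)(w'-1),\qquad K=\frac1{1-\rho^2}\exp\frac{2\rho\zeta-\rho^2m}{1-\rho^2},$$
where $p=u-\alpha$, $p'=u'-\alpha$, $\zeta=\operatorname{Re}(p\,\overline{p'})$ and $m=|p|^2+|p'|^2$. In particular $|D|\le C\rho$, so $|I|\le C\lambda\int\rho$.

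We first bound the mean of $I$. Uniformly in the other variables,
$$K-1=2\zeta\rho+(1-m+2\zeta^2)\rho^2+\big(4\zeta-2\zeta m+\tfrac43\zeta^3\big)\rho^3+O(\rho^4).$$
Fix $t$, and average over $u,u'$ on the unit circle with the probability density $ww'$. Then $p$ and $p'$ are independent, and
$$Ep=0,\qquad Ep^2=-\alpha^2,\qquad E|p|^2=1-|\alpha|^2.$$
Every third moment of $p$ is $O(|\alpha|)$, since it is a polynomial in $\alpha,\bar\alpha$ that vanishes at $0$.

It follows that $\zeta$ and $\zeta m$ have mean zero, that $1-m+2\zeta^2$ has mean $2|\alpha|^4$, and that $\zeta^3$ has mean $O(|\alpha|^2)$. The term $(w-1)(w'-1)$ has mean zero under the uniform measure. Since $|\alpha|^2\le\rho$, we obtain $EI\le C\lambda\int\rho^4$.

For the variance, expand $D(t,u,u')=\sum_{l,l'}d_{l,l'}(t)u^lu'^{\,l'}$. As a function of the two phases, $I$ has Fourier coefficients
$$\lambda\int d_{l,l'}(t)e^{2\pi i(l\omega+l'\omega')t}dt.$$
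The coefficient of index $(0,0)$ is $EI$. For every other index, $l\omega+l'\omega'$ has density at most $1/\Delta$. The Parseval and Plancherel identities give
$$\operatorname{Var}I\le\frac{\lambda^2}\Delta\sum_{l,l'}\|d_{l,l'}\|_2^2\le\frac{C\lambda^2}\Delta\int\rho^2.$$
By Taylor's formula, $Ee^I\le e^{EI}+\frac12e^{\sup|I|}\operatorname{Var}I$. Together with (5) and $d_{TV}^2\le\chi^2$, this proves (4). ∎

*Theorem 1:* Let $J(H)<\infty$ and $\lambda,\beta,\varepsilon>0$. There are a fading noise $\sigma\xi$ and a set $\mathcal Z\subset\mathcal X$ with the following properties. Each $z\in\mathcal Z$ has $B(z)\le\beta$, and its spectrum is a locally finite union of intervals in $[1,\infty)$. Moreover:

(i) There is a random $z\in\mathcal Z$, independent of $\Lambda$, whose samples have a law within $\varepsilon$ of that of $\sigma\xi$.

(ii) For every fixed measurable $x$ with $|x|\le\sigma$, the data $x+\sigma\xi$ have an alias in $\mathcal Z$ with probability at least $1-2\varepsilon$.

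*Proof:* Put
$$U_k=\min\big(U(sk/2),k^2\big),\qquad n_k=\lceil C_12^k/U_k\rceil.$$
By Lemma 1, $\sum1/U_k<\infty$ and $U_k/k\to\infty$. The constant $C_1\ge1$ will depend only on $\lambda$, $s$ and $g$. After fixing it, we take $k_0$ large. In particular, $2^k/k^2\le n_k\le2^k$ for $k\ge k_0$.

Assign the first $n_{k_0}$ positive integers $j$ to level $k_0$, the next $n_{k_0+1}$ to level $k_0+1$, and so on. To an index $j$ of level $k$, attach the envelope
$$a_j(t)=n_k^{-1/2}2^{-k\gamma}g(2^{-k}t)$$
and a closed frequency slot $F_j$ of length $e^{U_k/2}$. Place the slots in order, starting at $2$, with gaps of length $2$. Define

$$\mathcal Z=\Big\{\sum_ja_ju_j:\ u_j\text{ is a tone with frequency in }F_j\Big\}. \tag{6}$$

We have $\sum_j\sup|a_j|\le\sum_k2^{-ks}$. Thus these series converge uniformly, and $\mathcal Z$ is compact in the uniform norm.

Let $v_j=\sum_{i>j}a_i^2$ and $\sigma^2=v_0$. The properties of $g$ give

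$$\sum_{i\ge k}4^{-i\gamma}g(2^{-i}t)^2\asymp(2^k+|t|)^{-2\gamma}, \tag{7}$$

with constants independent of $k$. Hence $\sigma$ is a fading profile.

We check that $\mathcal Z\subset\mathcal X$. The bands in (6) are more than $1$ apart, and for large $k_0$,
$$B(z)=\sum_{k\ge k_0}n_k2^{-k}\le\sum_{k\ge k_0}\big(C_1/U_k+2^{-k}\big)\le\beta.$$
The bands of level $k$ lie below $3+2^{k+1}(e^{U_k/2}+2)<e^{U_k}$, where $H>2^{-sk/2}$. Their total energy is $2^{-2sk}\|g\|_2^2$. Therefore $Z/H\in L^2$.

For the decay in time, take an integer $M>s$ and put $\kappa=(1-g)^M$. Then $0\le\kappa(t)\le C\min(1,|t|^{2M})$, and $\kappa$ is bounded away from zero on $|t|\ge1$. For $T\ge M$, the spectrum of $\kappa(t/T)$ lies in $[-\frac12,\frac12]$, so all cross terms vanish in
$$\int\kappa(t/T)|z|^2dt=\int\kappa(t/T)\sigma^2dt\le CT^{-2s}.$$
This proves (2).

Next, let $\varepsilon_j^2$ be the right side of (4) for $a=a_j$, $b^2=v_j$ and $F=F_j$. At level $k$, (7) gives
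$$\rho_j:=a_j^2/v_{j-1}\le Cn_k^{-1}\langle2^{-k}t\rangle^{-2}.$$
Thus $\rho_j\le\frac14$ for large $k_0$, and $\int\rho_j\le CU_k/C_1$. Choose $C_1$ so that the exponent $C\lambda\int\rho_j$ in (4) is at most $U_k/4$. Then
$$\varepsilon_j^2\le C2^kn_k^{-4}+C2^kn_k^{-2}e^{-U_k/4}.$$
Consequently, for large $k_0$,

$$\sum_j\varepsilon_j\le C\sum_{k\ge k_0}\big(k^22^{-k/2}+2^{k/2}e^{-U_k/8}\big)\le\varepsilon. \tag{8}$$

To prove (i), let the $u_j$ be uniform tones in $F_j$, independent of each other and of $(\Lambda,\xi)$. Consider the data
$$Y_j=\sum_{i\le j}a_iu_i+\sqrt{v_j}\,\xi.$$
Apply Lemma 4 with $\alpha=0$, and add the independent signal $\sum_{i<j}a_iu_i$ to both sets of samples. This shows that the laws of $Y_{j-1}$ and $Y_j$ are within $\varepsilon_j$. We have $Y_0=\sigma\xi$, and $Y_j\to z=\sum_i a_iu_i$ at every sample. Total variation is lower semicontinuous under weak convergence, so (8) proves (i).

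To prove (ii), let $\mathbf P_j$ be the law with Poisson times of rate $\lambda$ and independent values $\mathcal{CN}(xv_j/\sigma^2,v_j)$. Put $\alpha_j=xa_j/\sigma^2$, so that $|\alpha_j|^2\le\rho_j$. Apply Lemma 4 with this tilt, and add $xv_j/\sigma^2$ to all values. We obtain a random pair $(u,Y)$ in which the law of $Y$ is within $\varepsilon_j$ of $\mathbf P_{j-1}$.

In particular, the law of the times of $Y$ is within $\varepsilon_j$ of the Poisson law. Given the times, $Y-a_ju$ has exactly the distribution prescribed by $\mathbf P_j$. Hence the law of $Y-a_ju$ is within $\varepsilon_j$ of $\mathbf P_j$.

Now start from $R_0=x+\sigma\xi$. At step $j$, draw $u_j$ from the conditional law of $u$ given $Y=R_{j-1}$, and set $R_j=R_{j-1}-a_ju_j$. A Markov kernel does not increase total variation. By induction, the law of $R_j$ is therefore within $2\sum_{i\le j}\varepsilon_i\le2\varepsilon$ of $\mathbf P_j$.

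At every sample, $R_j\to R_0-z$, where $z=\sum_i a_iu_i\in\mathcal Z$. The laws $\mathbf P_j$ converge weakly to the law under which all values are zero. Lower semicontinuity gives $R_0=z$ on $\Lambda$ with probability at least $1-2\varepsilon$. ∎

The next theorem gives the consequences for recovery. A *recovery method* is any measurable, possibly randomized, map from the samples to $L^2$. The *low-pass part* of a signal is its component in $[-\frac12,\frac12]$.

*Theorem 2:* Let $J(H)<\infty$ and $\lambda>0$.

(i) Every fixed measurable $x$ with $|x(t)|\le C\langle t\rangle^{-\gamma}$ almost surely has aliases in $\mathcal X$ of arbitrarily small bandwidth.

(ii) For all $\beta,\varepsilon>0$ and every recovery method, there is a deterministic $x\in\mathcal X$ with $B(x)\le\beta$ and nonzero low-pass part on which the method fails. More precisely, with probability at least $1-\varepsilon$, the relative $L^2$ error in the low-pass part exceeds $\frac12$.

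*Proof:* For (i), take $\sigma$ and $\mathcal Z$ from Theorem 1, and choose $M$ with $|x|\le M\sigma$. With probability at least $1-4\varepsilon$, the data $x/M+\sigma\xi$ and $\sigma\xi$ have aliases $z$ and $z'$ in $\mathcal Z$. Then $M(z-z')$ is an alias of $x$ with bandwidth at most $2\beta$. Both $\varepsilon$ and $\beta$ are arbitrary.

For (ii), assume $\beta\le1$. Let $z$ be as in Theorem 1(i), and put $x_0(t)=g(\beta t)$. The relative entropy between the laws of $hx_0+\sigma\xi$ and $\sigma\xi$ is $h^2\lambda\int|x_0/\sigma|^2$, and this integral is finite. By Pinsker's inequality, for all small $h>0$ the samples of $hx_0+z$ have a law within $2\varepsilon$ of that of $\sigma\xi$.

Let $E_m$ be the event that the low-pass part of the output is within relative error $\frac12$ of $4^{-m}x_0$. These events are disjoint. Thus, for all large $m$, $E_m$ has probability at most $\varepsilon$ when the input is $\sigma\xi$. It then has probability at most $3\varepsilon$ when the input is $4^{-m}x_0+z$.

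Since $z$ is independent of $\Lambda$, the same bound holds for some fixed value of $z$. The resulting signal has bandwidth at most $2\beta$. Renaming $\beta$ and $\varepsilon$ completes the proof. ∎

## IV. Recovery When the Integral Diverges

In this section, an alias may depend on the data and on the sampling times, and its spectrum may be any measurable set. We show that on infinitely many time windows, this freedom is worth too little to fit random data.

*Lemma 5:* Let $J(H)=\infty$ and $1<\tau<2$. There are families $\mathcal V_k$ of finite-dimensional function spaces, depending only on $H$, $s$ and $\tau$, with $\#\mathcal V_k\le\exp(2^k)$ and the following property.

Let $z\in\mathcal X$, $D>\tau B(z)$ and $\theta>0$. For infinitely many $T=2^k$ and every finite $\Gamma\subset[T,2T]$, there are $V\in\mathcal V_k$ and $v\in V$ such that

$$\dim V\le DT,\qquad \sum_{t\in\Gamma}|z(t)-v(t)|^2\le\theta^2T^{-2\gamma}\,\#\Gamma. \tag{9}$$

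*Proof:* Put $W_k=e^{U((\gamma+1)k)}$ and $L_k=k+\log W_k$. These are finite because $H(f)\to0$. By Lemma 1, $\sum1/L_k=\infty$.

Let $\mathcal V_k$ consist of the spans of the exponentials $e^{2\pi i\nu t/(\tau T)}$, where $\nu$ ranges over a union of at most $T/(10L_k)$ intervals of integers in $[-e^{2L_k},e^{2L_k}]$. There are at most $e^{10L_k}$ such intervals, including the empty one. Hence $\#\mathcal V_k\le e^T$.

*Step 1: Narrow parts of the spectrum carry little energy.* Fix an integer $r>s$ and put $\eta=1/(4r^2)$. Choose $0<\delta\le\eta$ with
$$\tau\big(B(z)+\delta+\delta/\eta\big)<D.$$
Choose a finite union $E$ of bounded open intervals with $|E|\le B(z)+\delta$, and a smooth function $0\le\psi\le1$ supported in $E$, such that $\psi=1$ on $S_z$ outside a set of measure at most $\delta$. Then $Y=(1-\psi)Z$ is nonzero only on a set $S'$ with $|S'|\le\delta$.

The inverse transform $y$ differs from $z$ by the convolution of $z$ with a Schwartz function. It therefore satisfies the tail bound in (2). Let $\nabla_h^r$ denote the $r$th difference with step $h$. Summing over dyadic ranges of $t$ gives

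$$\|\nabla_h^rY\|_2^2=\int|e^{-2\pi iht}-1|^{2r}|y(t)|^2dt\le C|h|^{2s},\qquad |h|\le1. \tag{10}$$

Call a dyadic interval a *cell* if it is maximal among those in which $S'$ has density greater than $\eta$. The cells are disjoint and have length less than $1$. They cover almost all of $S'$, and their total length is at most $\delta/\eta$. Let $\Omega_i$ be the union of the cells of length $2^{-i}$, and put $\delta_i=|\Omega_i|$.

Take $f\in\Omega_i$. The parent $P$ of its cell has length $p=2^{1-i}$, and $|S'\cap P|\le\eta p$. Consider the steps $h$ with $|h|\le p/(2r)$ that point from $f$ toward the farther end of $P$. The points $f+h,\dots,f+rh$ then lie in the closure of $P$. The steps for which one of these points belongs to $S'$ have measure at most $r\eta p=p/(4r)$. For the other steps, $|\nabla_h^rY(f)|=|Y(f)|$. Thus
$$|Y(f)|^2\le\frac{4r}p\int_{|h|\le p}|\nabla_h^rY(f)|^2dh.$$
Integrating over $\Omega_i$ and using (10), we get

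$$\int_{\Omega_i}|Y|^2\le C4^{-is}. \tag{11}$$

*Step 2: Choice of the windows.* Define
$$e_k=2^{-k}+\sum_i\delta_i2^{-|i-k|\min(s,1)}.$$
Then $\sum e_k<\infty$. Since $\sum1/L_k=\infty$, we have $e_kL_k\to0$ along a subsequence. From now on, $k$ is a large element of this subsequence.

The number of cells of length at least $1/T$ is $\sum_{i\le k}2^i\delta_i\le Te_k$. For the other cells, (11) and the Cauchy–Schwarz inequality give

$$\Big(\sum_{i>k}\int_{\Omega_i}|Y|\Big)^2\le C\Big(\sum_{i>k}\delta_i^{1/2}2^{-is}\Big)^2\le CT^{-2s}e_k. \tag{12}$$

*Step 3: Reduction to few bands.* The frequencies $|f|>W_k$ contribute at most $B(z)^{1/2}\|Z/H\|_2\,T^{-\gamma-1}$ to $|z(t)|$. We discard them.

Let $Z'$ be the restriction of $Y$ to $[-W_k,W_k]\cap\bigcup_{i>k}\Omega_i$. If $Z'\neq0$, we replace it by Maurey's empirical method, as used in [7]. Draw $N$ independent frequencies with density $|Z'|/\|Z'\|_1$. Give each the amplitude $\|Z'\|_1/N$ and the phase of $Z'$ at that frequency.

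At every $t$, the resulting sum of tones has mean $z'(t)$ and variance at most $\|Z'\|_1^2/N$. By (12), some $N=O(Te_k)$ makes this variance at most $\theta^2T^{-2\gamma}/4$. Some draw therefore has root-mean-square error at most $\theta T^{-\gamma}/2$ on $\Gamma$.

We have now approximated $z$ by $\int e^{2\pi ift}d\mu(f)$, where the measure $\mu$ has total variation at most $\|Z\|_1$. It is supported on $O(Te_k)$ intervals in $[-W_k,W_k]$, some of which are points. Their total length is at most $B(z)+\delta+\delta/\eta$.

*Step 4: Passage to a frequency grid.* Put $h=(\tau-1)T/2$ and $q=\lceil(\gamma+1)k\rceil$. Let $\chi$ be the indicator of $[T-h/2,2T+h/2]$ convolved with $q$ copies of the uniform density on $[-h/(2q),h/(2q)]$. Then $\chi=1$ on $[T,2T]$, its support has length $\tau T$, and
$$|\hat\chi(f)|\le\frac1{\pi|f|}\Big(\frac q{\pi h|f|}\Big)^q.$$
For $t\in[T,2T]$, the Fourier series of $\chi(t)e^{2\pi ift}$ gives
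$$e^{2\pi ift}=\frac1{\tau T}\sum_{\nu\in\mathbb Z}\hat\chi\Big(\frac\nu{\tau T}-f\Big)e^{2\pi i\nu t/(\tau T)}.$$
The terms with $|\nu-\tau Tf|>2q\tau/(\tau-1)$ contribute at most $C\pi^{-q}\le CT^{-\gamma-1}$. Drop these terms and integrate against $\mu$ to obtain $v$.

The indices used by $v$ lie in $O(Te_k)=o(T/L_k)$ integer intervals, all inside $[-e^{2L_k},e^{2L_k}]$. These intervals contain at most
$$\tau T\big(B(z)+\delta+\delta/\eta\big)+O(kTe_k)\le DT$$
integers, because $ke_k\to0$. The total root-mean-square error on $\Gamma$ is at most $\theta T^{-\gamma}/2+O(T^{-\gamma-1})$. No constant depends on $\Gamma$, and (9) follows. ∎

*Theorem 3:* Let $J(H)=\infty$.

(i) Almost surely, every alias in $\mathcal X$ of a fading noise has bandwidth at least $\lambda$.

(ii) Almost surely, every alias in $\mathcal X$ of a random multi-band signal on $S$ has bandwidth at least $\min(\lambda,|S|)$.

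Both statements remain true if a fixed measurable function is added to the data.

*Proof:* Fix rationals $1<\tau<2$ and $0<D<d$, with $d$ below the asserted bound. It suffices to show that almost surely there is no alias $z\in\mathcal X$ with $\tau B(z)<D$.

Let $T=2^k$ and $\Gamma=\Lambda\cap[T,2T]$. Almost surely, $dT\le\#\Gamma\le2\lambda T$ for large $k$. We claim that there is $\eta>0$ such that, conditionally on almost every $\Lambda$ and for large $k$, the data on $\Gamma$ have the form $Ac+b$, where:

- $c$ is as in Lemma 3 and is independent of $b$;
- $A$ is a fixed matrix with at least $dT$ singular values that are at least $\eta T^{-\gamma}$.

For noise, take $A=\operatorname{diag}(\sigma(t))_{t\in\Gamma}$ and $c=\xi$.

For (3), choose $j_0$ so that the first $j_0$ bands cover measure greater than $d$. Let $c$ consist of the symbols with $j\le j_0$ and $|n|\le3\ell_jT$, and put everything else into $b$. Parseval's identity on $[-\frac12,\frac12]$ gives
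$$\sum_{j\le j_0}e^{2\pi if_j(t-t')}\sum_{n\in\mathbb Z}g(\ell_jt-n)g(\ell_jt'-n)=\int w(f)e^{2\pi if(t-t')}df,$$
where $w(f)=\sum_{j\le j_0}\ell_j^{-1}G((f-f_j)/\ell_j)^2$.

Let $\mathbf M$ be this matrix on $\Gamma$. The terms with $|n|>3\ell_jT$ form a positive semidefinite matrix $\mathbf M'$. Its trace tends to zero, since $g$ decays rapidly. The retained symbols have weights at least a constant times $T^{-\gamma}$, so
$$AA^*\succeq c_0T^{-2\gamma}(\mathbf M-\mathbf M')$$
for some $c_0>0$. Lemma 2(ii) now proves the claim.

Apply Lemma 3 with $q=\lfloor(d-D)T\rfloor$. For a sufficiently small fixed $\theta$, each $V\in\mathcal V_k$ of dimension at most $DT$ satisfies
$$\Pr\big\{\operatorname{dist}(Ac+b,V|_\Gamma)\le\theta T^{-\gamma}\sqrt{2\lambda T}\ \big|\ \Lambda\big\}\le e^{-2T}.$$
There are at most $e^T$ such spaces. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $k$. By Lemma 5, an alias with $\tau B(z)<D$ would make one of them occur for infinitely many $k$. ∎

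Theorem 3 bounds only the size of the spectrum of an alias. Adding independent test signals also determines its position.

*Theorem 4:* Let $J(H)=\infty$ and $|S|<\lambda$. Let $x$ be the sum of a random multi-band signal on $S$ and any fixed signal in $\mathcal X\cap PW_S$. Almost surely:

(i) Every alias $z\in\mathcal X$ of $x$ with $B(z)<\lambda$ satisfies $|S\setminus S_z|=0$.

(ii) The only alias of $x$ in $\mathcal X$ with bandwidth at most $|S|$ is $x$ itself.

*Proof:* For each finite union $E$ of open intervals with rational endpoints, draw an independent random multi-band signal $x_E$ on $E$. Up to a fixed function, $x+x_E$ is a random multi-band signal on $S\cup E$. Almost surely, Theorem 3 applies to all of these countably many signals.

If $z\in\mathcal X$ is an alias of $x$, then $z+x_E$ is an alias of $x+x_E$. Hence
$$|S_z\cup E|\ge\min(\lambda,|S\cup E|)\quad\text{for every }E.$$
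Letting $|E\triangle S_z|\to0$ gives
$$|S_z|\ge\min(\lambda,|S\cup S_z|).$$
This conclusion does not involve the auxiliary signals, and it proves (i).

If $B(z)\le|S|$, then (i) forces $S_z=S$ up to a null set. Thus $z-x$ lies in $PW_S$ and vanishes on $\Lambda$. Lemma 2(i) gives $z=x$. ∎

## V. The Criterion and Examples

Combining the last two sections gives the main result.

*Theorem 5:* For every filter $H$, every decay exponent $s>0$ and every rate $\lambda>0$, the following are equivalent.

(a) $J(H)=\infty$.

(b) Each fading noise almost surely has no alias in $\mathcal X$ with bandwidth less than $\lambda$.

(c) Each random multi-band signal with $|S|<\lambda$ is almost surely the unique signal of least bandwidth in $\mathcal X$ that has its samples.

*Proof:* Theorems 3 and 4 show that (a) implies (b) and (c). If (a) fails, Theorem 1(ii) with $x=0$, $\beta<\lambda$ and $\varepsilon<\frac12$ contradicts (b). Theorem 2(i), applied conditionally on the symbols, contradicts (c), since the signal (3) is almost surely nonzero. ∎

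The criterion depends on neither $\lambda$ nor $s$. With $u=\log f$, it is the integral of the classical Paley–Wiener criterion, taken on a logarithmic frequency axis. The table gives some examples.

| $H(f)$ for large $f$ | $J(H)$ | Properties (b), (c) |
|---|---|---|
| $1$ (no filter) | finite | fail |
| $\exp(-(\log f)^p)$, $0<p<1$ | finite | fail |
| $\exp(-\log f/(\log\log f)^p)$, $p>1$ | finite | fail |
| $\exp(-\log f/\log\log f)$ | infinite | hold |
| $f^{-p}$, any $p>0$ | infinite | hold |

A first-order RC filter is therefore enough for (b) and (c). Under uniform sampling, no positive response gives (c) even for a single band, because shifting the spectrum by the sampling rate preserves both the samples and the bandwidth.

Theorem 4 of [5] asserts that a constant multiple of the Landau rate recovers any deterministic signal with high probability. Theorem 2(ii) above, with $H\equiv1$, shows that no method has this property once infinitely many bands are allowed. This does not conflict with the simulations in [5], which use a finite frequency range.

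The failure is caused by the Poisson sampling pattern. On the deterministic sets of [12], rescaled to density $\lambda$, two distinct signals of bandwidth less than $\lambda/2$ never have the same samples, even without a filter.

## VI. Conclusion

For Poisson sampling of signals with power-law decay, we found the exact condition under which a positive monotone filter keeps sparse signals from imitating noise. The same condition decides whether least bandwidth identifies almost every multi-band signal above its Landau rate. Some attenuation is necessary, and any power-law roll-off is sufficient.

Two questions remain open. When $J(H)=\infty$, Theorem 4 covers a fixed signal only after an arbitrarily small random in-band perturbation, and we do not know whether a single method recovers every fixed signal in $\mathcal X$ of bandwidth below $\lambda$. We also do not know whether an iterative thresholding algorithm attains the criterion.

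## Appendix

*Proof of Lemma 2:* The first argument is a version of the area theorem for erasure channels [17], and the density comparison in (ii) follows Ramanathan and Steger [18]. We use the Mecke formula and the ergodicity of the Poisson process [16].

Let $k_t\in PW_Q$ represent evaluation at $t$, so that $\|k_t\|^2=|Q|$. Let $\Pi_\Gamma$ be the orthogonal projection onto the signals in $PW_Q$ that vanish on $\Gamma$. By ergodicity, the event $\Pi_\Lambda\ne0$ has probability $0$ or $1$.

Suppose that $Q$ is bounded and that this probability is $1$. A nonzero element of $PW_Q$ is entire, so $\Pi_\Lambda k_t\ne0$ for almost every $t$. Stationarity then gives

$$\Pr\{\Pi_\Lambda k_0\ne0\}=1. \tag{13}$$

*Part (i), bounded $Q$.* Suppose that the assertion fails, so that (13) holds. Give the points of $\Lambda$ independent uniform labels in $[0,\lambda]$, and let $\Lambda_\mu$ be the set of points with label less than $\mu$. Let $y_{t,\mu}$ be $\Pi_{\Lambda_\mu}k_t$ normalized to unit length, or zero if this vector vanishes.

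If $(t,\mu)$ and $(t',\mu')$ are labeled points with $\mu<\mu'$, then $y_{t',\mu'}$ vanishes on $\Lambda_\mu\cup\{t\}$. It is therefore orthogonal to $y_{t,\mu}$. Bessel's inequality, the Mecke formula, stationarity and (13) give
$$|Q|\ge E\sum_{(t,\mu)}|y_{t,\mu}(0)|^2=\int_0^\lambda\!\!\int_{\mathbb R}E|y_{0,\mu}(-t)|^2\,dt\,d\mu=\lambda.$$
This is a contradiction.

*Part (i), general $Q$.* Let $P'$ be the projection onto $PW_{Q'}$, where $Q'=Q\setminus[-W,W]$. By the bounded case, $P'$ is almost surely injective on the range of $\Pi_\Lambda$. The partial isometry $R$ in the polar decomposition of $P'\Pi_\Lambda$ therefore satisfies $R^*R=\Pi_\Lambda$ and $RR^*\le P'$.

The law of the kernel $\langle Rk_u,k_t\rangle$ is invariant under joint translation of $u$ and $t$. Hence
$$E\|\Pi_\Lambda k_0\|^2=E\int|\langle Rk_0,k_t\rangle|^2dt=E\int|\langle Rk_u,k_0\rangle|^2du=E\|R^*k_0\|^2\le|Q'|.$$
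Let $W\to\infty$. By stationarity, almost surely $\Pi_\Lambda k_t=0$ for all rational $t$. Thus $\Pi_\Lambda=0$.

*Part (ii).* Choose $c>0$ so that $Q=\{w\ge c\}$ has measure greater than $d$. The given matrix dominates $c$ times the Gram matrix of the vectors $k_t$. Thinning $\Lambda$ passes to a principal submatrix, so by interlacing we may assume that $d<\lambda<|Q|$.

We first show that $\Pi_\Lambda\ne0$ almost surely. Otherwise, for every $\varepsilon>0$ there is $a$ with $E\|\Pi_{\Lambda\cap[-a,a]}k_0\|^2\le\varepsilon$. Let $P_L$ be the projection onto the span of the $k_t$ with $t\in\Lambda\cap[-a,L+a]$. Since $\int\|P_Lk_t\|^2dt=\operatorname{rank}P_L$, stationarity gives
$$L(|Q|-\varepsilon)\le E\int_0^L\|P_Lk_t\|^2dt\le\lambda(L+2a).$$
This is impossible for small $\varepsilon$ and large $L$. Therefore (13) holds.

Fix $d'\in(d,\lambda)$, and choose $\theta>0$ with $\lambda\Pr\{\|\Pi_\Lambda k_0\|\ge\theta\}>d'$. Call $t\in\Lambda$ *good* if $\|\Pi_{\Lambda\setminus\{t\}}k_t\|\ge\theta$. By the Mecke formula and the ergodic theorem, almost surely $[T,2T]$ contains $m\ge d'T$ good points for all large $T$.

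Each good $k_t$ is at distance at least $\theta$ from the span of the others. The inverse of their Gram matrix thus has diagonal entries at most $\theta^{-2}$, and trace at most $m\theta^{-2}$. Hence at most $m\eta/\theta^2$ eigenvalues of this Gram matrix are below $\eta$. Taking $\eta=\theta^2(1-d/d')$ and using interlacing once more completes the proof. ∎

## References

[1] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[2] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

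[5] A. Zandieh, A. Zareian, M. Azghani, and F. Marvasti, "Reconstruction of sub-Nyquist random sampling for sparse and multi-band signals," arXiv:1411.6587, 2014.

[6] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[7] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[8] A. Olevskii and A. Ulanovskii, "Interpolation by functions with small spectra," *C. R. Math. Acad. Sci. Paris*, vol. 345, 2007.

[9] A. Olevskii and A. Ulanovskii, "Interpolation in Bernstein and Paley–Wiener spaces," *J. Funct. Anal.*, vol. 256, 2009.

[10] A. Olevskii and A. Ulanovskii, "Approximation of discrete functions and size of spectrum," *St. Petersburg Math. J.*, vol. 21, 2010.

[11] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

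[12] S. Bertolini, E. Florit-Simon, L. Liehr, and M. A. Taylor, "Universal completeness of exponentials," arXiv:2609.20805, 2026.

[13] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[14] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[18] J. Ramanathan and T. Steger, "Incompleteness of sparse coherent states," *Appl. Comput. Harmon. Anal.*, vol. 2, 1995.
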